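\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,tikz}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\divergence}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\minimize}{minimize}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\cF}{\mathcal{F}}

\title{Taut Strings along Coordinate Lines:\\
Universal Splittings in the $\ell^1$-Anisotropic ROF Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
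The $\ell^1$-anisotropic total variation is a sum of $d$ directional variations. We ask whether the residual of the associated Rudin-Osher-Fatemi (ROF) model splits accordingly, so that the minimizer is the derivative of a taut string on almost every coordinate line, and which bounds the $d$ pieces inherit from the datum. We prove that every $L^2$ datum has a single splitting whose pieces are controlled by the datum in $L^q$ for all $1<q\le2$ at once, and more generally in every convex integral functional of growth between $t^q$ and $t^2$. For $d\ge2$ this list is complete up to equivalence, even if the splitting may be tailored to the functional. In particular, $q=1$ and $q>2$ are excluded. For $d\ge3$ there is a bounded datum without a splitting in any $L^q$, $q>2$. The main tool is a dissipation inequality for the total variation along a nonlocal total variation flow.
\end{abstract}

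\section{Introduction}
In one dimension the denoising model of Rudin, Osher and Fatemi \cite{ROF92} has a geometric solution. Its minimizer is the derivative of the taut string through a tube around the primitive of the datum \cite{Gra07,MamGee97}. We examine how much of this description survives in higher dimensions when the gradient is measured in the $\ell^1$ norm.

\paragraph{The anisotropic model}
Let $\Omega=\prod_{i=1}^d(a_i,b_i)$ be bounded. For $u\in L^2(\Omega)$ define
\[
J_i(u)=\sup\Big\{\int_\Omega u\,\partial_iH\,dx \Bigm| H\in C_c^\infty(\Omega),\ \abs{H}\le1\Big\},
\qquad J=J_1+\dots+J_d .
\]
Given $f\in L^2(\Omega)$ and $\alpha>0$, we write $u_f$ for the solution of
\begin{equation}\label{eq:P}
\minimize_{u\in L^2(\Omega)}\quad \frac12\norm{u-f}_{L^2}^2+\alpha J(u). \tag{P}
\end{equation}
Kirisits and Setterqvist \cite[Thm.~8.5]{KirSet} proved that $u_f$ shares the universal minimality of the taut string: it minimizes $\int_\Omega\varphi(u)\,dx$ over $f-\alpha\partial J(0)$ for all convex $\varphi:\mathbb R\to\mathbb R$ simultaneously. In particular,
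\begin{equation}\label{eq:KS}
\int_\Omega\varphi(u_f)\,dx\le\int_\Omega\varphi(f)\,dx ,
\end{equation}
so that $u_f$ and the residual $f-u_f$ are controlled by $f$ in every $L^q$, $1\le q\le\infty$.

\paragraph{Splittings and taut strings}
By a \emph{splitting} of $g\in\alpha\partial J(0)$ we mean functions $p_1,\dots,p_d\in L^2(\Omega)$ with
\[
g=p_1+\dots+p_d,\qquad p_i\in\alpha\partial J_i(0).
\]
A splitting of the residual $f-u_f$ turns the analogy with taut strings into an identity. On almost every line in direction $i$, the function $u_f$ is then the derivative of the taut string for the datum $f-\sum_{j\ne i}p_j$, see Remark~\ref{rem:taut}. The definition of $J$ only shows that $\partial J(0)$ is the closure of $\sum_i\partial J_i(0)$, and it gives no bound on the pieces. Our question is for which $\varphi$ an estimate like \eqref{eq:KS} passes to the $p_i$, and whether one splitting serves all such $\varphi$.

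\paragraph{Universal splittings}
For $1<q\le2$ let $\cF_q$ be the convex cone of all even convex functions $\varphi:\mathbb R\to[0,\infty)$ such that, on $(0,\infty)$,
\[
\varphi(t)/t^q\ \text{ is nondecreasing}\qquad\text{and}\qquad \varphi(t)/t^2\ \text{ is nonincreasing}.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every $f\in L^2(\Omega)$ and $\alpha>0$ the residual $f-u_f$ has a splitting such that
\begin{equation}\label{eq:main}
\sum_{i=1}^d\int_\Omega\varphi(p_i)\,dx\le\frac{Cd}{(q-1)^5}\int_\Omega\varphi(f)\,dx
\end{equation}
holds for all $q\in(1,2]$ and all $\varphi\in\cF_q$.
\end{theorem}

Up to constants, this one splitting satisfies every estimate of the kind that can hold at all.

\begin{theorem}\label{thm:converse}
Let $d\ge2$ and let $\varphi:\mathbb R\to[0,\infty)$ be even and convex with $\varphi(0)=0$. Then the following are equivalent.
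\begin{enumerate}
\item There is a $C>0$ such that, for every $f\in L^2(\Omega)$ and $\alpha>0$, some splitting of $f-u_f$ satisfies $\sum_i\int_\Omega\varphi(p_i)\,dx\le C\int_\Omega\varphi(f)\,dx$.
\item There are $q\in(1,2]$, $\varphi_0\in\cF_q$ and $c\ge1$ with $\varphi_0/c\le\varphi\le c\varphi_0$.
\end{enumerate}
For $\varphi(t)=\abs t^q$ they hold exactly when $1<q\le2$.
\end{theorem}

In dimension $d\ge3$ the obstruction at $q=2$ occurs already for a single bounded datum, see Proposition~\ref{prop:single}.

These results can also be read as a Calder\'on-Zygmund estimate under a pointwise constraint. It is known that $\partial J(0)$ consists of the divergences $\divergence z\in L^2(\Omega)$ of fields with $\abs z_\infty\le1$ and zero normal trace \cite{LasMolMuc17,Mol05}. We choose $z$ so that each $\partial_iz_i$ is bounded in terms of $\divergence z$. Without the constraint $\abs z_\infty\le1$, linear theory does this for all $1<q<\infty$. With it, the exponents above $2$ are lost.

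\paragraph{Related work}
For functions that are piecewise constant on a rectilinear grid ($PCR$), splittings exist by finite dimensionality. They appear in the proof in \cite{KirSchSet19} that \eqref{eq:P} preserves such functions. They are also the dual variables of the algorithms that solve \eqref{eq:P} through one-dimensional problems on rows and columns \cite{BarSra18,ChaPoc15,JegBacSra13,KumBacPoc19}. The guarantees in \cite{KumBacPoc19}, for instance, involve the diameters of the discrete sets $\alpha\partial J_i(0)$, which are of order $\alpha/h$ on a uniform grid of mesh size $h$. Our bounds involve neither $\alpha$ nor $h$. For the isotropic model, non-Lipschitz dual fields are studied in \cite{BarKal22,BarTovWas22}.

The single case $\varphi(t)=t^2$, which includes the existence of splittings, follows from the classical acute angle method for sums of monotone operators \cite{BreCraPaz70}, \cite[Thm.~4.4]{Bre73}. We give the argument in Proposition~\ref{prop:L2} and claim no novelty for its method. We know of no earlier estimates, positive or negative, for other $\varphi$.

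\paragraph{A nonlocal flow}
By duality, Theorem~\ref{thm:main} asks for a way of lowering $J_i$ at a controlled cost without raising any other $J_j$. An $L^1$ contraction applied along all lines in direction $i$ does not raise $J_j$, as is familiar from dimensional splitting for conservation laws \cite{CraMaj80}. For $\varphi(t)=t^2$ the one-dimensional ROF map is a suitable contraction. For general $\varphi$ we use the gradient flow of a nonlocal total variation whose kernel is built from $\varphi$. If $\varphi(t)=\abs t^q$, $q<2$, this functional is a discrete version of the $W^{q-1,1}$ seminorm, for which we refer to \cite{MazRosTol16,Vis91}. The central point is that its flow lowers the ordinary total variation as efficiently, up to a constant, as steepest descent in $L^{q'}$, where $q'=q/(q-1)$.

\paragraph{Outline}
Section~\ref{sec:dir} describes the sets $\partial J_i(0)$ and reduces the problem to grids. Section~\ref{sec:rows} recalls contraction properties and treats the quadratic case. The nonlocal flow is analysed in Section~\ref{sec:flow}. Theorems~\ref{thm:main} and~\ref{thm:converse} are proved in Sections~\ref{sec:universal} and~\ref{sec:saturated}, respectively. Section~\ref{sec:pcr} draws two consequences for $PCR$ approximation.

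\section{Directional total variations}\label{sec:dir}
Set $M=\partial J(0)$ and $M_i=\partial J_i(0)$. The functionals $J$ and $J_i$ are the support functions of these sets. Moreover, $M_i$ is the $L^2$ closure of $\{\partial_iH\mid H\in C_c^\infty(\Omega),\ \abs H\le1\}$, the set $M$ is the closure of $\sum_iM_i$, and $f-u_f$ is the projection of $f$ onto $\alpha M$. See \cite[Props.~2.3, 2.4]{KirSet}. An \emph{$i$-line} is the intersection of $\Omega$ with a line parallel to the $i$-th axis.

\begin{lemma}\label{lem:Mi}
A function $p\in L^2(\Omega)$ belongs to $M_i$ if and only if, on almost every $i$-line, its primitive $z=\int_{a_i}^{x_i}p$ satisfies $\abs z\le1$ and vanishes at $x_i=b_i$.
\end{lemma}
\begin{proof}
These conditions define a closed subset of $L^2(\Omega)$ that contains all the functions $\partial_iH$ above. Conversely, suppose they hold and extend $z$ and $p$ by zero. Then $\partial_iz=p$ on $\mathbb R^d$. Contracting $z$ slightly towards the centre of $\Omega$ and mollifying gives admissible $H$ with $\partial_iH$ arbitrarily close to $p$.
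\end{proof}

\begin{lemma}\label{lem:sub}
If $(p_i)$ is a splitting of $g\in\alpha\partial J(u)$, then $p_i\in\alpha\partial J_i(u)$ for all $i$.
\end{lemma}
\begin{proof}
The inequalities $\langle p_i,u\rangle\le\alpha J_i(u)$ add up to the equality $\langle g,u\rangle=\alpha J(u)$. So each of them is an equality, which is the claim.
\end{proof}

\begin{remark}\label{rem:taut}
For a splitting of $f-u_f\in\alpha\partial J(u_f)$, Lemma~\ref{lem:sub} gives $u_f=\prox_{\alpha J_i}(f-\sum_{j\ne i}p_j)$. By Lemma~\ref{lem:Mi} the projection onto $\alpha M_i$ acts separately on each $i$-line. Hence so does $\prox_{\alpha J_i}$, and on each line it is the one-dimensional ROF map.
\end{remark}

A grid $G$ is a partition of $\Omega$ into cells obtained by subdividing each interval $(a_i,b_i)$ into finitely many pieces. As in \cite{KirSet}, $PCR_G$ is the space of functions that are constant on the cells, and $A_G$ replaces a function by its cell averages.

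If $p\in M_i$ has the primitive $z$, then the primitive of $A_Gp$ interpolates linearly between averages of $z$ over faces of cells. Lemma~\ref{lem:Mi} therefore yields $A_GM_i=M_i\cap PCR_G$. This set is compact and convex, and its support function on $PCR_G$ is $J_i$. By compactness,
\begin{equation}\label{eq:AM}
A_GM=A_GM_1+\dots+A_GM_d\subset M ,
\end{equation}
compare \cite[Thm.~1]{KirSchSet19}.

We mostly use the uniform grid with $N^d$ cells and side lengths $h_i=(b_i-a_i)/N$. Its $PCR$ space and averaging operator are denoted by $X_N$ and $A_N$. From here to the end of Section~\ref{sec:universal} we take $\alpha=1$. Nothing is lost, because the cones $\cF_q$ are invariant under $\varphi\mapsto\varphi(\alpha\,\cdot)$.

\begin{lemma}\label{lem:limit}
Let $g\in M$. Consider a family of convex functions $\varphi:\mathbb R\to[0,\infty)$ that contains $t^2$, with constants $C_\varphi>0$. Suppose that every $A_Ng$ has a splitting $(p_i^N)$ with
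\[
\sum_i\int_\Omega\varphi(p_i^N)\,dx\le C_\varphi\int_\Omega\varphi(A_Ng)\,dx
\]
for all $\varphi$ in the family. Then $g$ has a splitting that satisfies the same inequalities with $g$ in place of $A_Ng$.
\end{lemma}
\begin{proof}
By Jensen's inequality the right-hand side is at most $C_\varphi\int_\Omega\varphi(g)\,dx$. In particular the $p_i^N$ are bounded in $L^2$, and along a subsequence they converge weakly to some $p_i\in M_i$. Since $A_Ng\to g$, we have $\sum_ip_i=g$. The inequalities follow by weak lower semicontinuity.
\end{proof}

\section{Contractions on rows}\label{sec:rows}
For real functions on a finite set we use the unweighted inner product and the abbreviation
\[
\chi[v]=\sum_x\chi(v(x)).
\]
We write $\Sgn$ for the subdifferential of $\abs\cdot$ and $\sgn$ for its selection with $\sgn0=0$. A \emph{graph total variation} is a functional $K(v)=\sum_{x,y}W_{xy}\abs{v(x)-v(y)}$ with $W_{xy}\ge0$. Its gradient flow from $v$ is the unique Lipschitz curve with $v_0=v$ and $-\dot v_t\in\partial K(v_t)$ for almost every $t>0$ \cite[Thm.~3.1]{Bre73}. For every finite convex functional $F$ and almost every $t$ the chain rule
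\begin{equation}\label{eq:chain}
\frac{d}{dt}F(v_t)=\langle\xi,\dot v_t\rangle\qquad\text{for all }\xi\in\partial F(v_t)
\end{equation}
holds along any Lipschitz curve. Indeed, $s\mapsto F(v_s)-\langle\xi,v_s\rangle$ is minimal at $s=t$.

The next lemma is an instance of complete accretivity \cite{BenCra91}.

\begin{lemma}\label{lem:contraction}
The proximal mapping of a graph total variation $K$ is nonexpansive in $\ell^1$. Its gradient flow satisfies $\chi[v_t-w_t]\le\chi[v-w]$ for all $t\ge0$ and all convex $\chi:\mathbb R\to\mathbb R$.
\end{lemma}
\begin{proof}
A subgradient $\zeta\in\partial K(v)$ has the form $\langle\zeta,u\rangle=\sum W_{xy}Z_{xy}(u(x)-u(y))$ with $Z_{xy}\in\Sgn(v(x)-v(y))$. Let $\zeta'\in\partial K(w)$ correspond to $Z'$, and let $u=\beta(v-w)$ with $\beta$ nondecreasing. If $u(x)>u(y)$, then $v(x)-v(y)>w(x)-w(y)$ and hence $Z_{xy}\ge Z'_{xy}$. The case $u(x)<u(y)$ is symmetric. Thus $\langle\zeta-\zeta',\beta(v-w)\rangle\ge0$. The choice $\beta=\sgn$ gives $\norm{v-w}_1\le\norm{(v+\zeta)-(w+\zeta')}_1$, which is the first claim. For the second, let $\beta$ be a selection of $\partial\chi$ and use \eqref{eq:chain}.
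\end{proof}

An element of $X_N$ consists of $N^{d-1}$ \emph{$i$-rows}, which are vectors in $\mathbb R^N$. With $V(v)=\sum_{x=1}^{N-1}\abs{v(x+1)-v(x)}$ we have
\begin{equation}\label{eq:rows}
J_i(u)=\frac{h_1\cdots h_d}{h_i}\sum_{i\text{-rows }v\text{ of }u}V(v).
\end{equation}

\begin{lemma}\label{lem:transversal}
Let $T:\mathbb R^N\to\mathbb R^N$ be nonexpansive in $\ell^1$. Applying $T$ to every $i$-row of $u\in X_N$ does not increase $J_j(u)$ for $j\ne i$.
\end{lemma}
\begin{proof}
Up to a constant factor, $J_j(u)$ is the sum of the $\ell^1$ distances between $i$-rows that are neighbours in direction $j$.
\end{proof}

We can now apply the acute angle method.

\begin{proposition}\label{prop:L2}
Every $g\in M$ has a splitting with $\sum_i\norm{p_i}_{L^2}^2\le\norm g_{L^2}^2$. In particular, $\partial J=\partial J_1+\dots+\partial J_d$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:limit} we may work in $X_N$ and assume $g\in A_NM$. Let $\Pi_i$ be the projection onto $A_NM_i$, so that $P_i=I-\Pi_i$ is the proximal mapping of $J_i$ on $X_N$. The envelope $e_j(v)=\min_w\{J_j(w)+\frac12\norm{v-w}_{L^2}^2\}$ is convex with gradient $\Pi_jv$. For $i\ne j$ the map $P_i$ is nonexpansive in $L^2$ and, by Lemmas~\ref{lem:contraction} and~\ref{lem:transversal}, does not increase $J_j$. Testing with $w=P_iP_jv$ gives $e_j(P_iv)\le e_j(v)$, and therefore
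\begin{equation}\label{eq:acute}
\langle\Pi_jv,\Pi_iv\rangle=\langle\Pi_jv,v-P_iv\rangle\ge e_j(v)-e_j(P_iv)\ge0 .
\end{equation}
Let $(p_i^\varepsilon)$ minimize $\norm{g-\sum_ip_i}_{L^2}^2+\varepsilon\sum_i\norm{p_i}_{L^2}^2$ over $\prod_iA_NM_i$. The optimality condition is $p_i^\varepsilon=\Pi_iv$ with $v=(g-\sum_jp_j^\varepsilon)/\varepsilon$. So \eqref{eq:acute} implies $\sum_i\norm{p_i^\varepsilon}_{L^2}^2\le\norm{\sum_ip_i^\varepsilon}_{L^2}^2$. By \eqref{eq:AM}, $\sum_ip_i^\varepsilon\to g$ as $\varepsilon\to0$, and any limit point of $(p_i^\varepsilon)$ is the desired splitting. The sum rule follows from Lemma~\ref{lem:sub}.
\end{proof}

\section{A nonlocal total variation flow}\label{sec:flow}
In this section we work with real sequences on $\mathbb Z$ of a fixed period. Sums over $x$, including $\langle\cdot,\cdot\rangle$ and $\chi[\cdot]$, extend over one period. We put $D_mv(x)=v(x+m)-v(x)$ and $V(v)=\sum_x\abs{D_1v(x)}$. Convex conjugates are denoted by an asterisk.

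Let $\varphi\in\cF_q$. Then
\begin{equation}\label{eq:scaling}
\varphi(\lambda t)\le\max\{\lambda^q,\lambda^2\}\,\varphi(t),\qquad\lambda\ge0 .
\end{equation}
For integers $\ell\ge1$ set $\omega(\ell)=\ell\varphi(1/\ell)$. The sequence $\ell\omega(\ell)$ is nondecreasing, so there is a unique kernel $k\ge0$ with
\begin{equation}\label{eq:head}
\sum_{m=1}^\ell mk(m)=\ell\omega(\ell),\qquad\ell\ge1 .
\end{equation}
Since $\omega(\ell)\to0$, summation by parts and \eqref{eq:scaling} give, for $r\ge1$,
\begin{equation}\label{eq:tail}
\sum_{m\ge r}k(m)\le\sum_{m\ge r}\frac{\omega(m)}{m+1}\le\sum_{m\ge r}\varphi(1/m)\le\varphi(1/r)\sum_{m\ge r}\Big(\frac rm\Big)^q\le q'\omega(r).
\end{equation}

\begin{definition}
The \emph{nonlocal total variation} associated to $\varphi$ is
\[
K_\varphi(v)=\sum_{m\ge1}k(m)\sum_x\abs{D_mv(x)} .
\]
\end{definition}

For example, $\varphi(t)=t^2$ gives $K_\varphi=V$, while $\varphi(t)=\abs t^q$, $q<2$, gives $k(m)\sim(2-q)m^{-q}$. Collecting the shifts $m$ modulo the period shows that $K_\varphi$ is a graph total variation. Its subgradients at $v$ are the sequences
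\begin{equation}\label{eq:zeta}
\zeta(x)=\sum_{m\ge1}k(m)\big(Z_m(x-m)-Z_m(x)\big),\qquad Z_m(x)\in\Sgn D_mv(x),
\end{equation}
with periodic $Z_m$. They satisfy $\langle\zeta,u\rangle=\sum_mk(m)\langle Z_m,D_mu\rangle$.

Let $v$ be nonconstant. A \emph{plateau} is a maximal interval of integers on which $v$ is constant. It is \emph{extremal} if the two neighbouring values are both smaller or both larger. We list the extremal plateaus from left to right as $I_j=\{s_j+1,\dots,s_j+\ell_j\}$, with $\epsilon_j=1$ for maxima and $\epsilon_j=-1$ for minima. The signs alternate, and $v$ is monotone from $I_j$ to $I_{j+1}$. Sums over $j$ also extend over one period. Define
\[
S_\varphi(v)=\sum_j\omega(\ell_j),\qquad
\xi_v(x)=\begin{cases}2\epsilon_j/\ell_j,&x\in I_j,\\0,&x\notin\bigcup_jI_j.\end{cases}
\]
For constant $v$ put $S_\varphi(v)=0$ and $\xi_v=0$. Both $K_\varphi$ and $S_\varphi$ are additive in $\varphi$.

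The following two lemmas compare the dissipation of $V$ and the speed of the flow of $K_\varphi$ with the same quantity $S_\varphi$. Both are trivial if $v$ is constant or $\varphi=0$, and we exclude these cases in the proofs.

\begin{lemma}[Dissipation]\label{lem:dissipation}
We have $\xi_v\in\partial V(v)$, and every $\zeta\in\partial K_\varphi(v)$ satisfies
\[
\langle\zeta,\xi_v\rangle\ge2S_\varphi(v)\ge\tfrac12\varphi[\xi_v].
\]
\end{lemma}
\begin{proof}
Write $\xi=\xi_v$. Let $\sigma(s_j+m)=\epsilon_j(1-2m/\ell_j)$ for $0\le m\le\ell_j$, and let $\sigma(x)=-\epsilon_j$ for $s_j+\ell_j\le x\le s_{j+1}$. Then $\sigma\in\Sgn D_1v$ and $\xi(x)=\sigma(x-1)-\sigma(x)$, which proves $\xi\in\partial V(v)$. By \eqref{eq:scaling}, $\varphi[\xi]=\sum_j\ell_j\varphi(2/\ell_j)\le4S_\varphi(v)$.

Put $u=v-\delta\xi$, where $\delta>0$ is so small that $v(x)<v(y)$ implies $u(x)<u(y)$. As $\xi$ is constant on plateaus, $\sgn D_1u=\sgn D_1v$, and so $\sigma\in\Sgn D_1u$. Let $Z_m$ be as in \eqref{eq:zeta} and $Y_m=\sgn D_mu$. Where $D_mv\ne0$ we have $Y_m=Z_m$, and where $D_mv=0$ we have $Y_mD_m\xi=-\abs{D_m\xi}$. Summing by parts, we obtain
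\begin{equation}\label{eq:parts}
\langle Z_m,D_m\xi\rangle\ge\langle Y_m,D_m\xi\rangle=\sum_xD_1Y_m(x)\,D_m\sigma(x).
\end{equation}
Every term on the right is nonnegative. Indeed, if $D_1Y_m(x)>0$, then $D_mu(x+1)>D_mu(x)$. This means $D_1u(x+m)>D_1u(x)$, and thus $\sigma(x+m)\ge\sigma(x)$. The case $D_1Y_m(x)<0$ is symmetric.

We keep only the terms $x=s_j$ with $m\le\ell_j$. For these,
\[
\epsilon_jY_m(s_j)=1,\qquad\epsilon_jY_m(s_j+1)\le0,\qquad\epsilon_jD_m\sigma(s_j)=-2m/\ell_j ,
\]
so each contributes at least $2m/\ell_j$. Multiplying \eqref{eq:parts} by $k(m)$, summing over $m$ and using \eqref{eq:head} yields
\[
\langle\zeta,\xi\rangle\ge\sum_j\frac2{\ell_j}\sum_{m=1}^{\ell_j}mk(m)=2S_\varphi(v).\qedhere
\]
\end{proof}

Let $E_v$ be the operator that averages over each level set of $v$. It is the orthogonal projection onto the sequences that are functions of $v$.

\begin{lemma}[Speed]\label{lem:speed}
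For every $\zeta\in\partial K_\varphi(v)$ and every periodic $g$,
\[
\langle g,E_v\zeta\rangle\le S_\varphi(v)+80(q')^3\varphi[g].
\]
\end{lemma}
\begin{proof}
If $u=E_vu$, then $D_mu$ vanishes wherever $D_mv$ does, so $\langle\zeta,u\rangle$ is independent of the choice of the $Z_m$. Hence $E_v\zeta$ is the same for all subgradients, and we may pick a convenient one.

Let $c_j=s_j+\lceil\ell_j/2\rceil$, and let $y$ be the sequence that equals $\epsilon_j$ at $c_j$ and is affine between consecutive $c_j$. The sequence $u=v+\delta y$ is strictly monotone on each $[c_j,c_{j+1}]$. For small $\delta>0$ the choice $Z_m=\sgn D_mu$ is admissible in \eqref{eq:zeta}. Let $\zeta$ be the resulting subgradient.

Suppose that $x$ lies in no extremal plateau. Let $c_j$ be a nearest centre and $r=\abs{x-c_j}$. Then $r\ge\lceil\ell_j/2\rceil$. For $m\le r$ we have $Z_m(x-m)=Z_m(x)$, so \eqref{eq:tail} gives
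\begin{equation}\label{eq:off}
\abs{\zeta(x)}\le2q'\omega(r).
\end{equation}
On an extremal plateau we use $\abs[\big]{\sum_{x\in I_j}(Z_m(x-m)-Z_m(x))}\le2\min\{m,\ell_j\}$. Together with \eqref{eq:head} and \eqref{eq:tail} this gives
\begin{equation}\label{eq:on}
\abs[\Big]{\frac1{\ell_j}\sum_{x\in I_j}\zeta(x)}\le2(1+q')\omega(\ell_j)\le4q'\omega(\ell_j).
\end{equation}

Let $\bar\zeta$ arise from $\zeta$ by averaging over each $I_j$, so that $E_v\bar\zeta=E_v\zeta$. Since $\varphi(t)/t$ is nondecreasing, $\varphi^*(\varphi(t)/t)\le\varphi(t)$ for $t>0$, and in particular $\varphi^*(\omega(r))\le\varphi(1/r)$. Jensen's inequality, \eqref{eq:off}, \eqref{eq:on} and \eqref{eq:tail} now imply
\begin{align*}
\varphi^*\Big[\frac{E_v\zeta}{4q'}\Big]\le\varphi^*\Big[\frac{\bar\zeta}{4q'}\Big]
&\le\sum_j\Big(\ell_j\varphi(1/\ell_j)+2\sum_{r\ge\lceil\ell_j/2\rceil}\varphi(1/r)\Big)\\
&\le\sum_j\big(\omega(\ell_j)+2q'\omega(\lceil\ell_j/2\rceil)\big)\le5q'S_\varphi(v).
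\end{align*}
The last step uses $\omega(\lceil\ell/2\rceil)\le2\omega(\ell)$, which holds because $\ell\omega(\ell)$ is nondecreasing. Finally, by Young's inequality and \eqref{eq:scaling},
\[
5q'\langle g,E_v\zeta\rangle=\Big\langle20(q')^2g,\frac{E_v\zeta}{4q'}\Big\rangle\le400(q')^4\varphi[g]+5q'S_\varphi(v).\qedhere
\]
\end{proof}

In order to treat all exponents at once we pass to mixtures. Let $\varphi_n\in\cF_{1+1/n}$, $n\ge1$, where at least one and only finitely many are nonzero. Set
\begin{equation}\label{eq:mixture}
\varphi=\sum_n\varphi_n,\qquad\psi=16\sum_nn^2\varphi_n,\qquad\Phi=c_0\sum_nn^5\varphi_n,\qquad c_0=10240 .
\end{equation}
Note that $80(n+1)^3\cdot16n^2\le c_0n^5$, and that $\varphi^*$ and $\Phi^*$ are finite and even.

\begin{proposition}\label{prop:T}
There is a map $T:\mathbb R^N\to\mathbb R^N$ such that $\chi[Tv-Tw]\le\chi[v-w]$ for all convex $\chi:\mathbb R\to\mathbb R$, and
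\begin{equation}\label{eq:T}
V(Tv)+\langle g,v-Tv\rangle\le V(w)+3\varphi^*[v-w]+4\Phi[g]
\end{equation}
for all $v,w,g\in\mathbb R^N$.
\end{proposition}
\begin{proof}
We identify $\mathbb R^N$ with the $2N$-periodic sequences satisfying $v(1-x)=v(x)$. This doubles every term in the assertion. By uniqueness, the gradient flow $v\mapsto v_t$ of $K_\psi$ preserves the symmetry. We take $Tv=v_2$, so that the first claim is Lemma~\ref{lem:contraction}.

Write $\zeta_t=-\dot v_t$ and $\xi_t=\xi_{v_t}$. Each Lipschitz function $t\mapsto v_t(x)-v_t(y)$ has zero derivative almost everywhere on its zero set. Hence $\zeta_t=E_{v_t}\zeta_t$ for almost every $t$. Decompose $\zeta_t$ into subgradients of the functionals $K_{16n^2\varphi_n}$ and apply Lemma~\ref{lem:speed} to each, with $q'=n+1$. This gives $\langle g,\zeta_t\rangle\le S_\psi(v_t)+\Phi[g]$ for all periodic $g$, that is, $\Phi^*[\zeta_t]\le S_\psi(v_t)$. Combining this with \eqref{eq:chain} and Lemma~\ref{lem:dissipation}, we find that along every trajectory, for almost every $t$,
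\begin{equation}\label{eq:dissipation}
-\frac d{dt}V(v_t)\ge2S_\psi(v_t)\ge\max\big\{\tfrac12\psi[\xi_t],\ 2\Phi^*[\zeta_t]\big\}.
\end{equation}

Put $\Delta=\varphi^*[v-w]$. By Lemma~\ref{lem:contraction}, $\varphi^*[v_t-w_t]\le\Delta$ for all $t$. The same lemma, Jensen's inequality and \eqref{eq:dissipation} for the trajectory of $w$ give
\[
\Phi^*[w_1-w_2]\le\Phi^*[w-w_1]\le\tfrac12\big(V(w)-V(w_1)\big).
\]
We apply Young's inequality to each of the four terms in
\[
v-v_2=(v-w)+(w-w_1)+(w_1-w_2)+(w_2-v_2)
\]
and use $\varphi\le\Phi$ to obtain
\begin{equation}\label{eq:displacement}
\langle g,v-v_2\rangle\le2\Delta+V(w)-V(w_1)+4\Phi[g].
\end{equation}

It remains to show that $F(t)=V(v_t)-V(w_1)$ satisfies $F(2)\le\Delta$. For $t\ge1$ we have $V(w_t)\le V(w_1)$, and therefore $F(t)\le\langle\xi_t,v_t-w_t\rangle$. Consider the weight $\rho(t)=e^{1-\tau}$ with $\tau=1/(t-1)$, which increases from $0$ to $1$ on $[1,2]$. Since $\dot\rho=\tau^2\rho$ and $\tau^2e^{(1-\tau)/n}\le2n^2$, inequality \eqref{eq:scaling} gives
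\[
\dot\rho\,\varphi(2\rho s)\le4\sum_n\tau^2\rho^{2+1/n}\varphi_n(s)\le\tfrac12\rho^2\psi(s),\qquad s\in\mathbb R .
\]
Using \eqref{eq:dissipation} and Young's inequality, we conclude that
\begin{align*}
\frac d{dt}(\rho^2F)
&\le\dot\rho\,\langle2\rho\xi_t,v_t-w_t\rangle-\tfrac12\rho^2\psi[\xi_t]\\
&\le\dot\rho\,\Delta+\dot\rho\,\varphi[2\rho\xi_t]-\tfrac12\rho^2\psi[\xi_t]\le\dot\rho\,\Delta .
\end{align*}
Integration over $[1,2]$ yields $F(2)\le\Delta$. Adding \eqref{eq:displacement} proves \eqref{eq:T}.
\end{proof}

\section{Existence of universal splittings}\label{sec:universal}
We first construct a splitting for one mixture at a time.

\begin{lemma}\label{lem:mixture}
Let $\varphi$ and $\Phi$ be as in \eqref{eq:mixture}. Every $g\in A_NM$ has a splitting in $X_N$ with
\[
\sum_i\int_\Omega\varphi(p_i)\,dx\le12d\int_\Omega\Phi(g)\,dx .
\]
\end{lemma}
\begin{proof}
Apply Proposition~\ref{prop:T} to the functions $h_i\varphi_n(\cdot/h_i)$, whose sum has the conjugate $h_i\varphi^*$. Let $T_i:X_N\to X_N$ act by the resulting map on every $i$-row. We use \eqref{eq:T} with the rows of $h_ig$ in place of $g$ and sum as in \eqref{eq:rows}. This gives, for all $v,w\in X_N$,
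\begin{equation}\label{eq:Ti}
J_i(T_iv)+\langle g,v-T_iv\rangle\le J_i(w)+3\int_\Omega\varphi^*(v-w)\,dx+4\int_\Omega\Phi(g)\,dx ,
\end{equation}
now with the inner product of $L^2(\Omega)$. In addition, $\int_\Omega\varphi^*(T_iv-T_iw)\,dx\le\int_\Omega\varphi^*(v-w)\,dx$, and by Lemma~\ref{lem:transversal} the map $T_i$ does not increase $J_j$ for $j\ne i$.

Given $v,w^1,\dots,w^d\in X_N$, set $v^0=v$ and $v^i=T_iv^{i-1}$. Inserting the pair $v^{i-1}$, $T_{i-1}\cdots T_1w^i$ into \eqref{eq:Ti} and using the two properties just mentioned, we get
\[
J_i(v^d)+\langle g,v^{i-1}-v^i\rangle\le J_i(w^i)+3\int_\Omega\varphi^*(v-w^i)\,dx+4\int_\Omega\Phi(g)\,dx .
\]
We sum over $i$, use $\langle g,v^d\rangle\le J(v^d)$ and minimize over the $w^i$. The result is
\begin{equation}\label{eq:dual}
\langle g,v\rangle-\sum_iF_i(v)\le4d\int_\Omega\Phi(g)\,dx\qquad\text{for all }v\in X_N ,
\end{equation}
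where
\[
F_i(v)=\inf_{w\in X_N}\Big\{J_i(w)+3\int_\Omega\varphi^*(v-w)\,dx\Big\}.
\]
The $F_i$ are finite convex functions on $X_N$. The conjugate $F_i^*(p)$ equals $3\int_\Omega\varphi(p/3)\,dx$ for $p\in A_NM_i$ and $+\infty$ otherwise. By \cite[Thm.~16.4]{Roc70},
\[
\Big(\sum_iF_i\Big)^*(g)=\min\Big\{\sum_iF_i^*(p_i)\Bigm|\sum_ip_i=g\Big\}.
\]
So \eqref{eq:dual} provides a splitting with $3\sum_i\int_\Omega\varphi(p_i/3)\,dx\le4d\int_\Omega\Phi(g)\,dx$. The claim follows from $\varphi(t)\le9\varphi(t/3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g\in A_NM$, and let $\mathcal S$ be the nonempty, compact and convex set of its splittings in $X_N$. For $n\ge1$ and nonzero $\chi\in\cF_{1+1/n}$ consider the continuous convex function
\[
\Gamma_{n,\chi}(p)=\sum_i\int_\Omega\chi(p_i)\,dx-12c_0dn^5\int_\Omega\chi(g)\,dx,\qquad p\in\mathcal S .
\]
Take finitely many pairs $(n_r,\chi_r)$ and a probability vector $(\mu_r)$. Lemma~\ref{lem:mixture} with $\varphi_n=\sum_{r:\,n_r=n}\mu_r\chi_r$ shows that $\min_{\mathcal S}\sum_r\mu_r\Gamma_{n_r,\chi_r}\le0$. The minimax theorem \cite[Cor.~37.3.2]{Roc70} then gives $\min_{\mathcal S}\max_r\Gamma_{n_r,\chi_r}\le0$. Thus the compact sets $\{\Gamma_{n,\chi}\le0\}$ have the finite intersection property, and one splitting lies in all of them.

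Since $t^2\in\cF_2$, Lemma~\ref{lem:limit} extends this conclusion to every $g\in M$. Given $q\in(1,2]$, the integer $n=\lceil1/(q-1)\rceil$ satisfies $n\le2/(q-1)$ and $\cF_q\subset\cF_{1+1/n}$. Hence the splitting of $g$ obeys
\[
\sum_i\int_\Omega\varphi(p_i)\,dx\le\frac{384c_0d}{(q-1)^5}\int_\Omega\varphi(g)\,dx\qquad\text{for all }q\in(1,2],\ \varphi\in\cF_q .
\]
Finally let $g=f-u_f$. Convexity and \eqref{eq:scaling} give $\varphi(g)\le2\varphi(f)+2\varphi(u_f)$, so \eqref{eq:KS} implies $\int_\Omega\varphi(g)\,dx\le4\int_\Omega\varphi(f)\,dx$.
\end{proof}

\section{Saturated sets and the range of integrands}\label{sec:saturated}
We now construct data all of whose splittings are large. A dilation of $\Omega$ only rescales $\alpha$ and multiplies all integrals by the same factor, so we may assume $(-2,2)^d\subset\Omega$.

Call a vector field $z$ \emph{admissible} if each $z_i$ is the primitive of an element of $M_i$, as in Lemma~\ref{lem:Mi}. The datum $f=\alpha\divergence z$ then lies in $\alpha M$. Thus $u_f=0$, and the splittings of $f-u_f$ are the tuples $(\alpha\partial_iy_i)$ with $y$ admissible and $\divergence y=\divergence z$.

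\begin{definition}
A measurable set $E\subset\Omega$ is \emph{saturated} by an admissible field $z$ if the following holds for all $i$. Almost every $i$-line that meets $E$ does so in an interval, with $z_i=-1$ at the left and $z_i=1$ at the right endpoint. Endpoints on $\partial\Omega$ are exempt from this condition.
\end{definition}

\begin{lemma}\label{lem:saturated}
Let $y$ and $z$ be admissible with $\divergence y=\divergence z$. A set saturated by $z$ is saturated by $y$.
\end{lemma}
\begin{proof}
Integrate $\partial_i(z_i-y_i)$ over $E$ along $i$-lines. An interior right endpoint contributes $1-y_i\ge0$, an interior left endpoint contributes $1+y_i\ge0$, and an endpoint on $\partial\Omega$ contributes nothing. The sum of the integrals over $i$ is zero, so almost all contributions vanish.
\end{proof}

An \emph{outflow} on an axis-parallel planar rectangle $R$ is a field $z:R\to[-1,1]^2$ such that $\partial_iz_i$ is $PCR$ and, along almost every segment crossing $R$ in direction $i$, $z_i$ is Lipschitz, starts at $-1$ and ends at $1$. Every rectangle carries an affine outflow with $z_i$ depending only on $x_i$. The next lemma joins two outflows without creating any divergence, see Figure~\ref{fig}.

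\begin{lemma}\label{lem:glue}
Let $R=(s_-,s_+)\times(t_-,t_+)$ with $s_-<0\le r<s_+$, $t_-\le-r$ and $t_+\ge0$. Suppose that
\[
R^-=(s_-,0)\times(-r,t_+)\quad\text{and}\quad R^+=(r,s_+)\times(t_-,0)
\]
are nonempty and carry outflows. These extend to an outflow on $R$ whose divergence vanishes outside $R^-\cup R^+$.
\end{lemma}
\begin{proof}
The rest of $R$ consists of three rectangles, possibly empty. We set
\[
z=\begin{cases}
(1-2x_1/r,\ 1+2x_2/r)&\text{on }Q=(0,r)\times(-r,0),\\
(1,1)&\text{on }(0,s_+)\times(0,t_+),\\
(-1,-1)&\text{on }(s_-,r)\times(t_-,-r).
\end{cases}
\]
Each of these fields is divergence free. The normal components agree across all interfaces, and the outward normal component on $\partial R$ equals $1$.
\end{proof}

\begin{figure}
\centering
\begin{tikzpicture}[scale=1.7,font=\small]
\draw (-1,-1) rectangle (1,1);
\filldraw[fill=gray!30] (-1,-.4) rectangle (0,1);
\filldraw[fill=gray!30] (.4,-1) rectangle (1,0);
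\draw (0,-.4) rectangle (.4,0);
\node at (-.5,.3) {$R^-$}; \node at (.7,-.5) {$R^+$}; \node at (.2,-.2) {$Q$};
\node at (.5,.5) {$(1,1)$}; \node at (-.3,-.7) {$(-1,-1)$};
\begin{scope}[xshift=3.1cm,scale=1.5]
\draw (-1,-.5) rectangle (1,.5);
\foreach \x in {-1,.5}{
 \draw (\x,-.5) rectangle +(.5,1);
 \foreach \y in {-.5,.25}{
  \draw (\x,\y) rectangle +(.5,.25);
  \foreach \e in {0,.375}{\filldraw[fill=gray!30] ({\x+\e},\y) rectangle +(.125,.25);}}}
\end{scope}
\end{tikzpicture}
\caption{Left: the construction of Lemma~\ref{lem:glue}. Right: three generations of dominoes. Inside the outer rectangles the divergence is supported on the shaded parts.}\label{fig}
\end{figure}

An outflow on $R\subset(-1,1)^2$ gives an admissible field on $\Omega$ as follows. On each line in direction $i\in\{1,2\}$ that meets $R$, let $z_i$ return linearly to zero over a unit distance on either side. Put $z_i=0$ elsewhere. Then $\abs{\divergence z}\le1$ outside $R$. If $d\ge3$, let $z$ be independent of $x_3,\dots,x_d$ with $z_3=\dots=z_d=0$.

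We call the square $Q$ in Lemma~\ref{lem:glue} a \emph{neck}. The cylinders over $R^\pm$ are saturated by $z$. By Lemma~\ref{lem:saturated}, the first component of any admissible field with the same divergence drops from $1$ to $-1$ across $Q$. Jensen's inequality shows that every splitting of $\alpha\divergence z$ satisfies
\begin{equation}\label{eq:neck}
\int_Q\varphi(p_1)\,dx_1dx_2\ge r^2\varphi(2\alpha/r)
\end{equation}
for even convex $\varphi$ and almost all $x_3,\dots,x_d$. The same holds for $p_2$ if the construction is carried out with the axes interchanged.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
The second statement implies the first by Theorem~\ref{thm:main}. Assume the first.

We begin with a single small neck. Take $R=(-1,1)^2$, $0<r\le1/2$ and affine outflows on $R^\pm$. Then $\abs{\divergence z}\le6$, and \eqref{eq:neck} gives $r^2\varphi(2\alpha/r)\le C_1\varphi(6\alpha)$ with $C_1$ independent of $r$ and $\alpha$. Setting $t=6\alpha$ and $\lambda=1/(3r)$, we obtain
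\begin{equation}\label{eq:upper}
\varphi(\lambda t)\le9C_1\lambda^2\varphi(t),\qquad\lambda\ge1,\ t>0 .
\end{equation}

Next we use necks on many scales. Call a rectangle with sides $2r$ and $r$ a domino of size $r$. For $R=(-r/2,3r/2)\times(-r,0)$, Lemma~\ref{lem:glue} assembles a domino of size $r$ from a neck of side $r$ and two perpendicular dominoes of size $r/2$. Start with $(-1,1)\times(-1/2,1/2)$, subdivide it $n$ times in this way, and put affine outflows on the $2^n$ smallest dominoes. Repeated gluing produces an outflow with $2^m$ necks of side $2^{-m}$ for each $0\le m<n$, all of them disjoint. The divergence of the extended field equals $3\cdot2^n$ on a set of area $2^{1-n}$, equals $-1$ on a set of area $6$, and vanishes elsewhere. Hence \eqref{eq:neck} gives
\begin{equation}\label{eq:cantor}
\sum_{m=0}^{n-1}2^{-m}\varphi(2^{m+1}\alpha)\le C\big(2^{1-n}\varphi(3\cdot2^n\alpha)+6\varphi(\alpha)\big).
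\end{equation}
As $\gamma(t)=\varphi(t)/t$ is nondecreasing, this implies $n\gamma(\alpha)\le6C\gamma(3\cdot2^n\alpha)$. Fix $n\ge12C$ and put $\Lambda=3\cdot2^n$. Then $\gamma(\Lambda t)\ge2\gamma(t)$ for all $t>0$. By iteration, with $q=1+1/\log_2\Lambda\in(1,2)$,
\begin{equation}\label{eq:lower}
\varphi(\lambda t)\ge\tfrac12\lambda^q\varphi(t),\qquad\lambda\ge1,\ t>0 .
\end{equation}

It remains to regularize $\varphi$. For $t>0$ let
\[
\hat\varphi(t)=\sup_{s>0}\varphi(s)\min\{(t/s)^q,(t/s)^2\}.
\]
By \eqref{eq:upper} and \eqref{eq:lower}, $\varphi\le\hat\varphi\le\max\{2,9C_1\}\varphi$. Moreover, $\hat\varphi(t)/t^q$ is nondecreasing and $\hat\varphi(t)/t^2$ is nonincreasing. The function
\[
\varphi_0(t)=\int_0^{\abs t}\frac{\hat\varphi(s)}s\,ds=\int_0^1\frac{\hat\varphi(s\abs t)}s\,ds
\]
is convex and inherits both monotonicity properties, so $\varphi_0\in\cF_q$. It satisfies $\hat\varphi/2\le\varphi_0\le\hat\varphi/q$ on $(0,\infty)$, which finishes the proof.
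\end{proof}

With a third coordinate available, necks of all sizes fit into one datum.

\begin{proposition}\label{prop:single}
Let $d\ge3$ and $\alpha>0$. There is an $f\in L^\infty(\Omega)$ such that $p_1\notin L^q(\Omega)$ for every splitting of $f-u_f$ and every $q>2$.
\end{proposition}
\begin{proof}
Let $r(t)=\frac12e^{1-1/t}$ for $0<t\le1$, with $r(t)=0$ for $t\le0$ and $r(t)=\frac12$ for $t\ge1$. On the slice $x_3=t$ let $(z_1,z_2)$ be the single neck field of the previous proof with $r=r(t)$. Put
\[
B^-=(-1,0)\times(-\tfrac12,0),\qquad B^+=(0,\tfrac12)\times(-1,0),
\]
and
\[
z_3(x)=\max\{0,1-\operatorname{dist}(x_3,[0,1])\}\,(\mathbf1_{B^+}-\mathbf1_{B^-})(x_1,x_2).
\]
Any further components are zero. The integral of $(\partial_iz_i)^2$, $i=1,2$, over a neck equals $4$ regardless of its size. So $z$ is admissible, and $f=\alpha\divergence z$ is bounded.

Let $E^\pm$ be the set whose slice at $x_3=t$ is the rectangle $R^\pm$ belonging to $r(t)$. We claim that both sets are saturated by $z$. Only the direction $i=3$ needs to be checked. A $3$-line over $B^-$ enters $E^-$ at a height in $(0,1)$, where $z_3=-1$, and stays in it up to $\partial\Omega$. A $3$-line over $B^+$ starts in $E^+$ and leaves it at a height in $(0,1)$, where $z_3=1$. In all other cases almost every $3$-line lies in the set or misses it. This proves the claim.

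Consequently \eqref{eq:neck} holds on almost every slice. With a constant $c>0$ we obtain $\int_\Omega\abs{p_1}^q\,dx\ge c\int_0^1r(t)^{2-q}\,dt$, and the last integral diverges for every $q>2$.
\end{proof}

\begin{remark}
Taking $\varphi(t)=\abs t^q$ and $n\to\infty$ in \eqref{eq:cantor} shows that for $d\ge2$ the constant in \eqref{eq:main} must grow at least like $1/(q-1)$. We do not claim that the exponent $5$ is optimal. We also leave open whether Proposition~\ref{prop:single} has a counterpart for $d=2$.
\end{remark}

\section{Consequences for PCR approximation}\label{sec:pcr}
Let $G$ be an arbitrary grid. Then $u_{A_Gf}\in PCR_G$ by \cite[Thm.~2]{KirSchSet19}, and rates for $\norm{u_{A_Gf}-u_f}_{L^2}$ and $\abs{J(u_{A_Gf})-J(u_f)}$ are given in \cite[Cor.~5.6]{KirSet}. Applying $A_G$ to a splitting of $A_Gf-u_{A_Gf}$ produces a splitting in $PCR_G$ and does not increase any $\int_\Omega\varphi(p_i)\,dx$. So Theorem~\ref{thm:main} and Proposition~\ref{prop:L2} hold for the discrete problem on every grid, with the same constants. We record two uses of the quadratic case. In both we use $\norm{f-u_f}_{L^2}\le\norm f_{L^2}$, which holds because $0\in\alpha M$.

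First, any rate for the $L^2$ error carries over to each directional variation separately.

\begin{corollary}
For all $f\in L^2(\Omega)$ and $1\le i\le d$,
\[
\alpha\abs{J_i(u_{A_Gf})-J_i(u_f)}\le\norm f_{L^2}\norm{u_{A_Gf}-u_f}_{L^2}.
\]
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:L2} and Lemma~\ref{lem:sub}, $\alpha J_i$ has a subgradient of norm at most $\norm f_{L^2}$ at each of the two functions.
\end{proof}

Second, consider the minimization of $\mathcal D(p)=\frac12\norm{A_Gf-\sum_ip_i}_{L^2}^2$ over $\prod_i\alpha A_GM_i$. The gradient of $\mathcal D$ is $d$-Lipschitz, and a projection onto the constraint set amounts to one taut string problem per row and direction. Let $p^k$ be the iterates of the accelerated projected gradient method of \cite{BecTeb09}, with step size $1/d$ and $p^0=0$.

\begin{corollary}
For every grid $G$ and every $\alpha>0$ the functions $u^k=A_Gf-\sum_ip_i^k$ satisfy
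\[
\norm{u^k-u_{A_Gf}}_{L^2}\le\frac{2\sqrt d}{k+1}\norm f_{L^2}.
\]
\end{corollary}
\begin{proof}
By \cite[Thm.~4.4]{BecTeb09}, $\mathcal D(p^k)-\mathcal D(p)\le2d(k+1)^{-2}\sum_i\norm{p_i}_{L^2}^2$ for every minimizer $p$. The minimizers are the splittings of $A_Gf-u_{A_Gf}$ in $PCR_G$, and one of them has $\sum_i\norm{p_i}_{L^2}^2\le\norm f_{L^2}^2$. Since $u_{A_Gf}$ is the element of least norm in the convex set $A_Gf-\alpha M$, which contains $u^k$, we have
\[
\norm{u^k-u_{A_Gf}}_{L^2}^2\le\norm{u^k}_{L^2}^2-\norm{u_{A_Gf}}_{L^2}^2=2\big(\mathcal D(p^k)-\mathcal D(p)\big).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BarSra18} \'A.~Barbero and S.~Sra. Modular proximal optimization for multidimensional total-variation regularization. \emph{J. Mach. Learn. Res.} 19, 2018.
\bibitem{BarKal22} S.~Bartels and A.~Kaltenbach. Error estimates for total-variation regularized minimization problems with singular dual solutions. arXiv:2201.04055.
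\bibitem{BarTovWas22} S.~Bartels, R.~Tovey and F.~Wassmer. Singular solutions, graded meshes, and adaptivity for total-variation regularized minimization problems. arXiv:2106.13561.
\bibitem{BecTeb09} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.} 2, 2009.
\bibitem{BenCra91} P.~B\'enilan and M.~G.~Crandall. Completely accretive operators. In \emph{Semigroup Theory and Evolution Equations}, Dekker, 1991.
\bibitem{Bre73} H.~Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{BreCraPaz70} H.~Brezis, M.~G.~Crandall and A.~Pazy. Perturbations of nonlinear maximal monotone sets in Banach space. \emph{Comm. Pure Appl. Math.} 23, 1970.
\bibitem{ChaPoc15} A.~Chambolle and T.~Pock. A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. \emph{SMAI J. Comput. Math.} 1, 2015.
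\bibitem{CraMaj80} M.~G.~Crandall and A.~Majda. The method of fractional steps for conservation laws. \emph{Numer. Math.} 34, 1980.
\bibitem{Gra07} M.~Grasmair. The equivalence of the taut string algorithm and BV-regularization. \emph{J. Math. Imaging Vision} 27, 2007.
\bibitem{JegBacSra13} S.~Jegelka, F.~Bach and S.~Sra. Reflection methods for user-friendly submodular optimization. \emph{Adv. Neural Inf. Process. Syst.} 26, 2013.
\bibitem{KirSchSet19} C.~Kirisits, O.~Scherzer and E.~Setterqvist. Preservation of piecewise constancy under TV regularization with rectilinear anisotropy. In \emph{Scale Space and Variational Methods in Computer Vision}, Springer, 2019. arXiv:1911.11454.
\bibitem{KirSet} C.~Kirisits and E.~Setterqvist. On the ROF model in rectilinear anisotropy: piecewise constant approximation and universal minimality. arXiv:1910.05186, revised version.
\bibitem{KumBacPoc19} K.~S.~S.~Kumar, F.~Bach and T.~Pock. Fast decomposable submodular function minimization using constrained total variation. arXiv:1905.11327.
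\bibitem{LasMolMuc17} M.~{\L}asica, S.~Moll and P.~B.~Mucha. Total variation denoising in $l^1$ anisotropy. \emph{SIAM J. Imaging Sci.} 10, 2017.
\bibitem{MamGee97} E.~Mammen and S.~van de Geer. Locally adaptive regression splines. \emph{Ann. Statist.} 25, 1997.
\bibitem{MazRosTol16} J.~M.~Maz\'on, J.~D.~Rossi and J.~Toledo. Fractional $p$-Laplacian evolution equations. \emph{J. Math. Pures Appl.} 105, 2016.
\bibitem{Mol05} J.~S.~Moll. The anisotropic total variation flow. \emph{Math. Ann.} 332, 2005.
\bibitem{Roc70} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{ROF92} L.~I.~Rudin, S.~Osher and E.~Fatemi. Nonlinear total variation based noise removal algorithms. \emph{Physica D} 60, 1992.
\bibitem{Vis91} A.~Visintin. Generalized coarea formula and fractal sets. \emph{Japan J. Indust. Appl. Math.} 8, 1991.
\end{thebibliography}

\end{document}
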